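# Non-Gaussian Identification with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regressing out controls makes structural shocks look more Gaussian, which erodes identification in non-Gaussian simultaneous equations models. We ask how many controls identification can survive. Let $r$ be the residual degrees of freedom in a sample of size $n$, and let $m\ge3$ be the order of the first non-zero higher cumulant of a shock $\epsilon$. With Gaussian controls, the threshold for $r$ is the smaller of $n^{1-1/m}$ and $n\log n/\max_i\epsilon_i^2$. Below it no test has power. Above it an explicit test, valid in finite samples for every exogenous design, is consistent. The threshold is $n^{2/3}$ for skewed light-tailed shocks, and for Student $t$ shocks it changes form at eight degrees of freedom. At $r\asymp n^{1-1/m}$ the semiparametric model reduces to a finite dimensional Gaussian experiment, whose power envelope we derive.

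*Keywords:* Weak identification, many covariates, independent component analysis, limit experiments.

## 1 Introduction

Identification through non-Gaussianity uses the shape of the shock distributions. In applications the shocks are seen only after controls have been removed, and regression residuals are closer to Gaussian than the errors behind them. This paper finds the point at which the controls destroy identification.

Consider the model

$$Z_i=BM_i+A^{-1}(\epsilon_{1i},\dots,\epsilon_{Ki})',\qquad i=1,\dots,n,\tag{1}$$

where $M_i\in\mathbb R^d$ contains exogenous controls, $B$ is unrestricted and the $K$ shocks are independent. Lee and Mesters (2020) construct tests for $A$ that remain valid however close the shocks are to Gaussian. They keep $d$ fixed, so that estimating $B$ only calls for a variance adjustment. We keep the shock distributions fixed and let $d$ grow.

Write $r=n-d$ and $\rho=r/n$. The error covariance matrix can be estimated whenever $r\to\infty$, so the question concerns the rotation that it leaves undetermined. Informally, a standardized residual behaves like $\sqrt\rho\,\epsilon+\sqrt{1-\rho}\,g$ with $g$ standard normal, and its $m$th cumulant is shrunk by $\rho^{m/2}$. This does not settle the question, for two reasons. The $n$ residuals have only $r$ degrees of freedom. Also, a nonlinear procedure that uses the design might recover far more than the histogram of the residuals shows.

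We find that for Gaussian controls there are exactly two sources of identification. One is the first non-zero higher cumulant, whose effective sample size is $n\rho^m$. The other is the largest shock in the sample, which becomes visible when $\rho\max_i\epsilon_i^2$ is large relative to $\log n$. If both are negligible, the residuals are Gaussian in total variation, even given the design. If either diverges, a robust test is consistent. For even $m$, the condition $n\rho^m\to\infty$ suffices for *every* design.

At the boundary $n\rho^m\to\mu$, weak identification arises from fixed shock distributions, and in the limit each unknown density matters only through one cumulant. Above the boundary we show, for normal mixtures, that the smallest detectable rotation has order $(n\rho^m)^{-1/2}$.

Three literatures are related. The first studies weak non-Gaussianity. Sokol, Maathuis and Falkeborg (2014) let the shock distribution drift towards the Gaussian. Lee and Mesters (2020, 2024) and Hoesch, Lee and Mesters (2024) give robust tests with a fixed number of regressors. Auddy and Yuan (2023) let $K$ grow, without controls. We know of no earlier identification threshold in the number of controls.

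The second concerns regression with many covariates (Huber, 1973; Cattaneo, Jansson and Newey, 2018). Bean et al. (2013) and Barbier et al. (2019) characterize optimal estimation of the regression coefficients under non-Gaussian errors for a fixed ratio $d/n$. That scaling does not resolve thresholds with $r=o(n)$. Estimating error cumulants from residuals, with the normalization $\sum_{i,s}P_{is}^m$ used below, goes back to Anscombe (1961); see also McCullagh and Pregibon (1987). Our test combines their idea with co-cumulant restrictions (Comon, 1994; Lanne and Luoto, 2021).

The third shows that random projections are nearly Gaussian (Diaconis and Freedman, 1984; Eldan and Klartag, 2008; Reeves, 2017). For product measures with a spectral gap, the entropy bound of Bubeck and Ganguly (2018) covers dimensions up to about $\sqrt n$. We obtain the sharp dimension for each distribution, allow polynomial tails, and find the likelihood ratio at the boundary. The proof uses the second moment method (Ingster and Suslina, 2003), with an $L_2$ matching step as in Janson (1995). The outlier scale is familiar from sparse mixture detection (Donoho and Jin, 2004).

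Section 2 presents the test, Section 3 gives the threshold, and Section 4 concludes. Proofs are in the appendices.

## 2 Robust testing with many controls

Let $Z$ and $M$ be the $n\times K$ and $n\times d$ data matrices, and let $\epsilon_k=(\epsilon_{k1},\dots,\epsilon_{kn})'$. Let $P$ be the orthogonal projection on the complement of the column space of $M$. Its rank is $r\ge1$, and $\rho=r/n$. The number $K\ge2$ is fixed.

**Assumption 1.** *The $\epsilon_{ki}$ are mutually independent and independent of $M$. The law $\eta_k$ of $\epsilon_{ki}$ does not depend on $i$ or $n$. For some integer $\bar m\ge4$ and $\delta\in(0,1]$:*

1. *$\eta_k$ has mean zero, unit variance, a bounded density and $\bar m+\delta$ finite moments;*
2. *either $\eta_k$ is Gaussian, in which case $m_k:=\infty$, or it has a non-zero cumulant of order in $\{3,\dots,\bar m\}$, and $m_k$ is the smallest such order.*

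For $\bar m=4$, part 1 follows from Assumption 2 of Lee and Mesters (2020).

We test $H_0:A=A_0$, with $B$ and $\eta=(\eta_1,\dots,\eta_K)$ unknown. Put $Q=A_0A^{-1}$. The residual shocks implied by $H_0$ are the columns of $PZA_0'$, namely

$$\hat e_j=\sum_kQ_{jk}P\epsilon_k .$$

If $r\to\infty$, then $\hat e_j'\hat e_l/r\to(QQ')_{jl}$ in probability. We therefore consider only alternatives for which **$Q$ is orthogonal**.

Let $\mathcal S$ be the set of *mixed shocks*: those $k$ for which column $k$ of $Q$ has at least two non-zero entries. It is empty exactly when $Q$ belongs to the set $\mathcal P$ of signed permutations. A row with a non-zero entry in $\mathcal S$ is supported in $\mathcal S$ and has at least two non-zero entries.

### 2.1 The test statistic

Define Hermite polynomials by $e^{tx-t^2v/2}=\sum_pH_p(x;v)t^p/p!$, and put $H_p(x)=H_p(x;1)$ and $h_p=H_p/\sqrt{p!}$. For each $j$ we use $\bar m$ weight vectors $w\in\mathbb R^n$:

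- $w_i=H_p(\hat e_{ji};P_{ii})$, for $p=1,\dots,\bar m-1$;
- the indicator of the first observation that maximizes $|\hat e_{ji}|$.

For each such $w$, each $l\ne j$ and $u=1,2$, let

$$T_u(w,l)=\frac{\sum_iw_iH_u(\hat e_{li};P_{ii})}{\big(u!\sum_{i,s}w_iw_sP_{is}^u\big)^{1/2}},\qquad 0/0:=0 .\tag{2}$$

These statistics check whether residual shock $j$ predicts the level or the square of residual shock $l$. Let $\hat S_n$ be the sum of the squares of all $J=2\bar mK(K-1)$ of them.

### 2.2 Size and power for arbitrary designs

**Theorem 1.** *Let the designs be deterministic.*

*(i) Suppose $H_0$ holds, and the shocks are independent and standardized, with excess kurtosis at most $\bar\kappa\ge0$. Then, for every $n$ and $\alpha\in(0,1)$,*

$$\Pr\Big(\hat S_n>\tfrac J\alpha\big(1+\tfrac{\bar\kappa}2\max_iP_{ii}\big)\Big)\le\alpha .$$

*(ii) Let Assumption 1 hold, fix $Q$, and suppose $m=\min_{k\in\mathcal S}m_k<\infty$. Put $N=\sum_{i,s}P_{is}^m$ and $\bar N=\sum_{i,s}|P_{is}|^m$. If $N\to\infty$ and $\bar N=O(N)$, then $\hat S_n\to\infty$ in probability. For even $m$ these conditions hold for every sequence of designs with $r/n^{1-1/m}\to\infty$.*

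*(iii) Let Assumption 1 hold with $2m$ finite moments. Suppose $m_k\ge m$ for all $k$, with equality for all but at most one $k$. Then $\hat S_n\to\infty$ in probability along any $Q_n$ with $N\operatorname{dist}(Q_n,\mathcal P)^2\to\infty$.*

We make three remarks. First, part (i) requires no non-Gaussianity and no restriction on the design. The critical value is conservative, and the choice of $\bar\kappa$ is asymptotically irrelevant when $\max_iP_{ii}\to0$.

Second, the statistics with $u=2$ are needed. If two shocks have the same symmetric law and are rotated by $45^\circ$, neither rotated shock predicts the level of the other.

Third, odd cumulants give no guarantee across designs. With a fixed effect for each pair of observations, $N=0$ for every odd $m$.

## 3 The identification threshold

We now show that these conditions cannot be improved, except through outliers.

**Assumption 2.** *The $M_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ non-singular, and $d<n$.*

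Then $P=UU'$, where $U$ is a uniformly distributed $n\times r$ matrix with orthonormal columns. Write $\Pr_*$ and $\mathbb E_*$ for probabilities and expectations when the shocks are Gaussian. For a given order $m$ and $e\in\mathbb R^n$, let

$$G(e)=n^{-1/2}\sum_ih_m\big(\sqrt n\,e_i/|e|\big).$$

The main technical result concerns a single shock.

**Proposition 1.** *Let $\epsilon\in\mathbb R^n$ be independent of $U$, with i.i.d. standardized entries that have a bounded density. Suppose their cumulants of orders $3,\dots,m-1$ vanish, and let $\kappa$ be the $m$th cumulant, $m\ge3$. Let $L_n(U,x)$ be the conditional density of $U'\epsilon$ given $U$, relative to $\mathcal N(0,I_r)$.*

*(i) If the entries have $\max(m,4)+\delta$ finite moments, $n\rho^m\to0$ and $\rho\max_i\epsilon_i^2=o_P(\log n)$, then $\mathbb E_*|L_n-1|\to0$.*

*(ii) If the entries have $2m$ finite moments and $n\rho^m\to\mu\in(0,\infty)$, then under $\Pr_*$*

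$$\log L_n=\theta\,G(Ux)-\theta^2/2+o_P(1),\qquad\theta=\kappa\sqrt{\mu/m!}.$$

### 3.1 The critical number of degrees of freedom

For a non-Gaussian shock define

$$r_k^*=\min\Big\{n^{1-1/m_k},\ \frac{n\log n}{\max_i\epsilon_{ki}^2}\Big\},\tag{3}$$

and put $r_k^*=\infty$ for a Gaussian shock. A sequence of tests has *asymptotic level $\alpha$* over a class of laws if, for each $\eta$ in the class, its null rejection probability maximized over $B$ is at most $\alpha+o(1)$. Its *power* is its rejection probability minimized over $B$. For tests based on $(M,PZ)$, neither probability depends on $B$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix $Q\notin\mathcal P$ and let $r^*=\min_{k\in\mathcal S}r_k^*$.*

*(i) If $r/r^*\to0$ in probability, every sequence of tests with asymptotic level $\alpha$ over the laws in Assumption 1 has power at most $\alpha+o(1)$.*

*(ii) If $r/r^*\to\infty$ in probability, the test of Theorem 1 has power tending to one.*

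Part (i) covers all functions of $(Z,M)$, including procedures that estimate $A$, $B$ and the densities jointly. It remains true if an intercept or further controls are added, since this only enlarges the nuisance parameter.

**Example 1.** If shock $k$ has $2m_k$ finite moments, then $r_k^*=n^{1-1/m_k}$ with probability tending to one. For a normal mixture this is $n^{2/3}$ when the skewness is non-zero. It is $n^{3/4}$ when the skewness is zero and the excess kurtosis is not.

**Example 2.** For a standardized Student $t$ shock with $\nu>4$ degrees of freedom, $m_k=4$ and $\max_i\epsilon_{ki}^2$ has exact order $n^{2/\nu}$ in probability. Hence

$$r_k^*\asymp\begin{cases}n^{3/4},&\nu\ge8,\\ n^{1-2/\nu}\log n,&4<\nu<8.\end{cases}$$

For $t(5)$ shocks the threshold is $n^{3/5}\log n$. Between this value and $n^{3/4}$, a false rotation is detected by looking at the most extreme residuals alone.

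### 3.2 Weak identification at the threshold

Normalize the error covariance to $I_K$, so that $A$ is orthogonal, with rows $A_1',\dots,A_K'$. Let $\mathcal H_m$ be the class of standardized laws with a bounded density, $2m$ finite moments and vanishing cumulants of orders $3,\dots,m-1$. Write $\kappa_k$ for the $m$th cumulant of $\eta_k$.

**Theorem 3.** *Let Assumption 2 hold and $n\rho^m\to\mu\in(0,\infty)$. The experiments of observing $(M,PZ)$, indexed by orthogonal $A$ and $\eta\in\mathcal H_m^K$, converge weakly to the experiment of observing*

$$X=\sum_{k=1}^K\theta_kA_k^{\otimes m}+W,\qquad\theta_k=\kappa_k\sqrt{\mu/m!},\tag{4}$$

*where $W$ is an array of $K^m$ independent standard normal variables.*

*Among tests of $H_0$ with asymptotic level $\alpha$ over $\mathcal H_m^K$, the largest limiting power at $(A,\eta)$ is $\Phi(\Delta-\Phi^{-1}(1-\alpha))$, where*

$$\Delta^2=\frac\mu{m!}\Big[\sum_k\kappa_k^2-\sum_j\Big(\sum_k\kappa_kQ_{jk}^m\Big)^2\Big].$$

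Model (4) is a spiked tensor model (Montanari and Richard, 2014) of fixed dimension. The quantity $\theta_k^2$ plays the role of the concentration parameter for weak instruments. In this regime, estimating the density scores adds nothing to the residual cumulants of order $m$.

For example, take one Gaussian and one non-Gaussian shock, rotated by an angle $\omega$. Then $\Delta^2=\theta^2(1-\cos^{2m}\omega-\sin^{2m}\omega)$.

### 3.3 Precision above the threshold

The same effective sample size governs the whole range between the threshold and the model without controls.

**Theorem 4.** *Let Assumption 2 and the conditions on the shocks in Theorem 1(iii) hold, with each $\eta_k$ a finite mixture of normal densities. Suppose $\mu_n=n\rho^m\to\infty$ and $Q_n\to I$.*

*(i) If $\mu_n\|Q_n-I\|^2\to\infty$, the test of Theorem 1 has power tending to one.*

*(ii) If $\mu_n\|Q_n-I\|^2\to0$, every sequence of tests with asymptotic level $\alpha$ has power at most $\alpha+o(1)$, even if $\eta$ is known.*

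## 4 Conclusion

Non-Gaussian identification can survive when almost all degrees of freedom are spent on controls. It nevertheless needs polynomially many to remain, whereas second moments only need $r\to\infty$. For Gaussian designs, the first non-zero higher cumulant and the largest shock determine how many. With non-zero excess kurtosis and zero skewness, $r\gg n^{3/4}$ suffices for every design, and the exponent cannot be lowered.

The results assume strictly exogenous controls, so they do not cover a growing number of lags. The test attains the optimal thresholds, but we do not claim that it attains the envelope in Theorem 3.

## Appendix A: Main proofs

Constants $C$ do not depend on $n$ and may change from line to line. We use three elementary facts.

*Addition formula.* The generating function gives $H_p(tx;t^2v)=t^pH_p(x;v)$ and, for all real $v_1,v_2$,

$$H_p(x+y;v_1+v_2)=\sum_u\binom puH_{p-u}(x;v_1)H_u(y;v_2).\tag{5}$$

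*Random projections.* Under Assumption 2, rotation invariance gives, for $x$ independent of $P$,

$$Px=\beta x+\sqrt{\beta(1-\beta)}\,|x|\,v .\tag{6}$$

Given $x$, the variable $\beta$ is $\mathrm{Beta}(r/2,(n-r)/2)$, and $v$ is independent of $\beta$ and uniform on the unit sphere of $x^\perp$. We have $\mathbb E\beta^q\le C\rho^q$, $\mathbb E|v_i|^q\le Cn^{-q/2}$ and $\max_i|v_i|=O_P(\sqrt{\log n/n})$. Also $\Pr(\beta>2\rho)\le2e^{-r/C}$, and $\beta/\rho\to1$ in probability if $r\to\infty$.

*Reduction to residuals.* The data are equivalent to $(M,PZ,\hat B)$, with $\hat B$ the OLS estimator. Give the entries of $B$ independent centred normal priors. As their variance grows, with $n$ fixed, the total variation distance between the laws of $(M,PZ,\hat B)$ and $(M,PZ,B)$ tends to zero. In the latter triple, $B$ is independent of the rest. It therefore suffices to prove power bounds for randomized tests based on $(M,PZ)$.

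**Lemma 1.** *Let $P$ be deterministic, with columns $\pi_i$. Let $x\in\mathbb R^n$ have i.i.d. standardized entries with $m$ finite moments, vanishing cumulants of orders $3,\dots,m-1$ and $m$th cumulant $\kappa$. For $1\le p\le m$ put*

$$\Xi_p=\sum_iH_p\big((Px)_i;P_{ii}\big)\,\pi_i^{\otimes(m-p)} .$$

*Then $\mathbb E\Xi_m=\kappa N$, and $\mathbb E\Xi_p=0$ for $p<m$. If $\bar N\to\infty$, then $\|\Xi_p-\mathbb E\Xi_p\|=o_P(\bar N)$. Given a bound on $\mathbb Ex_1^{2m}$, we have $\mathbb E\|\Xi_p-\mathbb E\Xi_p\|^2\le CN$.*

*Proof.* Let $\mathsf T=\sum_i\pi_i^{\otimes m}$, so that $\|\mathsf T\|^2=N$. Since $P_{ii}=\sum_sP_{is}^2$, repeated use of (5) writes $\Xi_p$ as a fixed linear combination of the sums

$$\sum_{s_1,\dots,s_\ell\ \mathrm{distinct}}\mathsf T[s_1^{p_1}\cdots s_\ell^{p_\ell}]\prod_{u=1}^\ell H_{p_u}(x_{s_u}),\tag{7}$$

one for each partition $p_1\ge\dots\ge p_\ell\ge1$ of $p$. The bracket denotes the slice of $\mathsf T$ in which $p_u$ indices equal $s_u$. Note that $\mathbb EH_j(x_1)=0$ for $1\le j<m$, and $\mathbb EH_m(x_1)=\kappa$.

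Suppose $p_1<m$, and let $q=\min(2,m/p_1)>1$. All factors in (7) are centred. The first is in $L_q$, and the others are in $L_2$ because $p_u\le m/2$ for $u\ge2$.

By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the $q$th moment of the norm of (7) is at most a constant times that of the sum in which each factor uses an independent copy of $x$. Independent centred Hilbert space valued variables satisfy $\mathbb E\|\sum X_s\|^q\le C\sum\mathbb E\|X_s\|^q$. Apply this in the first copy, and Jensen's inequality and orthogonality in the others. The moment is then at most $C\sum_s\|\mathsf T[s^{p_1}]\|^q$.

For $q=2$ this sum is at most $N$. For $q<2$, use that entrywise powers of $P$ have operator norm at most one:

$$\|\mathsf T[s^{p_1}]\|^2=\sum_{i,t}P_{is}^{p_1}P_{ts}^{p_1}P_{it}^{m-p_1}\le\sum_iP_{is}^{2p_1}\le\Big(\sum_i|P_{is}|^m\Big)^{2/q}.$$

In both cases (7) is $O_P(\bar N^{1/q})$. With $2m$ moments we may always take $q=2$.

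The remaining term has $p=p_1=m$ and equals $\sum_st_sH_m(x_s)$, where $t_s=\sum_iP_{is}^m$. Here $\sum t_s=N$, $\sum|t_s|\le\bar N$ and $\sum t_s^2\le N$. Split $H_m(x_s)-\kappa$ into a bounded centred part and a part with arbitrarily small $L_1$ norm. This gives $\kappa N+o_P(\bar N)$. With $2m$ moments the variance is at most $CN$. □

*Proof of Theorem 1.* (i) Under $H_0$ the weights depend only on $\epsilon_j$, so condition on them. The numerator of $T_1$ is $w'P\epsilon_l$, which has mean zero and variance $w'Pw$.

The numerator of $T_2$ is $\epsilon_l'F\epsilon_l-\operatorname{tr}F$, where $F=P\operatorname{diag}(w)P$. It has mean zero and variance at most $2\|F\|^2+\bar\kappa\sum_iF_{ii}^2$, with $\|F\|^2=\sum_{i,s}w_iw_sP_{is}^2$. Since $F=PF$, Cauchy–Schwarz gives $F_{ii}^2\le P_{ii}\sum_sF_{si}^2$. Hence $\mathbb E\hat S_n\le J(1+\bar\kappa\max_iP_{ii}/2)$, and Markov's inequality applies.

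(ii) Let $\kappa_k$ be the $m$th cumulant of shock $k$, and define

$$\lambda^u_{jl}=\sum_k\kappa_kQ_{jk}^{m-u}Q_{lk}^u .$$

Take distinct rows $j,l$ supported in $\mathcal S$. Apply Lemma 1 with $p=m$ to $x=\sum_k(Q_{jk}+tQ_{lk})\epsilon_k/\sqrt{1+t^2}$ at $m+1$ values of $t$. Comparing coefficients of $t^u$ by (5) gives

$$\sum_iH_{m-u}(\hat e_{ji};P_{ii})H_u(\hat e_{li};P_{ii})=N\lambda^u_{jl}+o_P(N).\tag{8}$$

The corresponding denominator in (2) is $\sqrt{u!}\,\|\Xi_{m-u}\|$ evaluated at $t=0$, which is $o_P(N)$. It remains to find a non-zero $\lambda^u_{jl}$ with $u\in\{1,2\}$.

Choose $k_0\in\mathcal S$ with $\kappa_{k_0}\ne0$, and $j$ with $Q_{jk_0}\ne0$. Suppose $\lambda^1_{jl}=0$ for all $l\ne j$. Then the vector $(\kappa_kQ_{jk}^{m-1})_k$ is orthogonal to all other rows, so it equals $\zeta$ times row $j$, with $\zeta\ne0$. Thus $\kappa_kQ_{jk}^{m-2}=\zeta$ on the support of row $j$, and

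$$\sum_{l\ne j}\lambda^2_{jl}=\sum_k\kappa_kQ_{jk}^{m-2}(1-Q_{jk}^2)=\zeta\big(\#\{k:Q_{jk}\ne0\}-1\big)\ne0 .$$

Any row $l$ with $\lambda^u_{jl}\ne0$ meets the support of row $j$. It is therefore supported in $\mathcal S$, and (8) applies. Finally, for even $m$, Jensen's inequality gives $\bar N=N\ge\sum_iP_{ii}^m\ge n\rho^m$.

(iii) The error in (8) and the denominators are now $O_P(\sqrt N)$, uniformly in $Q$ and for all pairs of rows. It suffices to show that

$$\max_{j\ne l,\ u\in\{1,2\}}|\lambda^u_{jl}|\ge\operatorname{dist}(Q,\mathcal P)/C .$$

A non-empty $\mathcal S$ has at least two elements, so by the argument in (ii) the left side vanishes only on $\mathcal P$. For $Q=e^\Omega$ with $\Omega$ skew-symmetric, $\lambda^1_{jl}=\kappa_j\Omega_{lj}+O(\|\Omega\|^2)$. At most one $\kappa_j$ is zero, so the bound holds near $I$. Invariance under signed row permutations and compactness complete the proof. □

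*Proof of Theorem 2.* (i) By Proposition 1(i), replacing every shock in $\mathcal S$ by a Gaussian shock changes the law of $(M,PZ)$ by $o(1)$ in total variation. After this replacement, the variables $\sum_kQ_{jk}\epsilon_{ki}$ are independent across $j$ and satisfy Assumption 1. The new law therefore belongs to the null hypothesis.

(ii) Let $m=\min_{k\in\mathcal S}m_k$ and $\mu_n=n\rho^m$. Passing to subsequences, we may assume that $\mu_n\to\infty$ or that $\mu_n$ is bounded.

Suppose $\mu_n\to\infty$. We have $\sum_iP_{ii}^m\ge\mu_n$, while (6), applied to coordinate vectors, gives

$$\mathbb E\sum_{i\ne s}|P_{is}|^m\le Cn^2(\rho/n)^{m/2}\le C\sqrt{\mu_n}.\tag{9}$$

Thus $N\ge\mu_n/2$ and $\bar N\le2N$ with probability tending to one. Theorem 1(ii) applies conditionally on $M$.

Suppose instead that $\mu_n$ is bounded. Then $\bar\epsilon=\max_{k\in\mathcal S,\,i}|\epsilon_{ki}|$ satisfies $\rho\bar\epsilon^2/\log n\to\infty$ in probability. As $\bar\epsilon^2=o_P(\sqrt n)$, eventually $r\ge\sqrt n$. Hence $\max_iP_{ii}\le2\rho$ with probability tending to one. By (6), uniformly in $i$ and $k\in\mathcal S$,

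$$(P\epsilon_k)_i=\rho\epsilon_{ki}+o_P(\rho\bar\epsilon).$$

The probability that two shocks exceed $\rho^{-1/2}$ in absolute value at the same observation is $O(n\rho^{m+\delta})=o(1)$, and $\rho^{-1/2}=o_P(\bar\epsilon)$. Let $k(i)$ index the mixed shock of largest absolute value at observation $i$. For rows $j$ supported in $\mathcal S$ we obtain, uniformly in $i$,

$$\hat e_{ji}=\rho\,Q_{j,k(i)}\,\epsilon_{k(i),i}+o_P(\rho\bar\epsilon).$$

Let $q_0$ be the smallest non-zero $|Q_{jk}|$, and take a row $j$ that loads on the shock attaining $\bar\epsilon$. At the observation $i$ maximizing $|\hat e_{ji}|$, the display forces $|\epsilon_{k(i),i}|\ge(q_0-o_P(1))\bar\epsilon$. Column $k(i)$ has a non-zero entry in some row $l\ne j$. For the indicator weight,

$$|T_1(w,l)|=|\hat e_{li}|/\sqrt{P_{ii}}\ge(q_0^2-o_P(1))\sqrt{\rho/2}\;\bar\epsilon\to\infty .\qquad\square$$

*Proof of Theorem 3.* Under $\Pr_*$ the law of $(M,PZ)$ does not depend on $A$. Given $U$, the likelihood ratio of $(A,\eta)$ factorizes over shocks. By Proposition 1(ii), its logarithm is

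$$\sum_k\theta_kG(PZA_k)-\tfrac12\sum_k\theta_k^2+o_P(1).\tag{10}$$

Under $\Pr_*$, the matrix $PZ$ has the law of $g(g'g)^{-1/2}V^{1/2}$. Here $g$ is an $n\times K$ standard normal matrix with rows $g_i'$, and $V$ is an independent standard Wishart matrix with $r$ degrees of freedom. For a unit vector $y$ we may therefore write $\sqrt nPZy/|PZy|=g\hat y$, where $\hat y=y+o_P(1)$ and $|\hat y|^2=1+O_P(n^{-1/2})$.

Expand $H_m(g_i'\hat y)$ by (5) into products of Hermite polynomials in the entries of $g_i$, times $H_u(0;1-|\hat y|^2)$. Each non-constant product is centred, so its sum over $i$ is $O_P(\sqrt n)$. The constant term contributes $O_P(n^{1/2-m/4})=o_P(1)$ to $G$. Consequently

$$G(PZy)=n^{-1/2}\sum_ih_m(g_i'y)+o_P(1).$$

The limiting covariance for directions $y$ and $\tilde y$ is $(y'\tilde y)^m$, as for $\langle W,y^{\otimes m}\rangle$. Thus (10) converges, jointly over finitely many parameters, to the log likelihood ratio of (4).

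Now let $\eta_j^0\in\mathcal H_m$ be the law of $\sum_kQ_{jk}\epsilon_{k1}$. Its parameter in (4) is $\theta_j^0=\sum_k\theta_kQ_{jk}^m$. The tensor $\sum_j\theta_j^0A_{0j}^{\otimes m}$ is the orthogonal projection of $\sum_k\theta_kA_k^{\otimes m}$ on the span of the $A_{0j}^{\otimes m}$, and the distance between them is $\Delta$. The Neyman–Pearson lemma for $(A_0,\eta^0)$ against $(A,\eta)$ gives the upper bound.

For attainment, consider $\sum_k\theta_kG(PZA_k)-\sum_j\theta_j^0G(PZA_{0j})$. By Le Cam's third lemma it converges to $\mathcal N(0,\Delta^2)$ under every null law in $\mathcal H_m^K$, and to $\mathcal N(\Delta^2,\Delta^2)$ under $(A,\eta)$. If $\Delta=0$, the trivial test attains the bound. □

*Proof of Theorem 4.* Part (i) follows from (9) and Theorem 1(iii).

For (ii), fix a small $t>0$ and write $\epsilon_k=e^{-t}\xi_k+\sqrt{1-e^{-2t}}\,g_k$, with $g_k$ standard normal and independent of $\xi_k$. The entries of $\xi_k$ are again standardized normal mixtures with the same vanishing cumulants. Condition each $\xi_k$ on $\big||\xi_k|^2-n\big|\le D\sqrt n$. For large $D$ each event has probability at least $1/2$, and conditioning changes the laws by $O(D^{-2})$ in total variation.

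Let $\mathcal D_k$ be the relative entropy of the resulting law of $U'\xi_k$ given $U$ with respect to $\mathcal N(0,I_r)$, averaged over $U$. We claim that $\mathcal D_k=O(\mu_n)$. Along subsequences with $\rho\to0$, Jensen's inequality bounds $\mathcal D_k$ by $\log(4\mathbb E_*L^2)$, with $L$ as in Lemma 2, and Lemmas 2 and 3(b) apply. If $\rho$ is bounded away from zero, the relative entropy of $\xi_k$ itself is $O(n)=O(\mu_n)$.

The vector $x_k=U'\epsilon_k$ is obtained from $U'\xi_k$ by running the Ornstein–Uhlenbeck semigroup for time $t$. Along this semigroup, the derivative of the relative entropy is minus the relative Fisher information, and the latter is non-increasing (Bakry, Gentil and Ledoux, 2014, Chapter 5). If $f_k$ is the density of $x_k$ given $U$ relative to $\mathcal N(0,I_r)$, it follows that

$$\mathbb E|\nabla\log f_k(x_k)|^2\le\mathcal D_k/t=O(\mu_n).$$

Write $Q_n=e^\Omega$ with $\Omega$ skew-symmetric and $\|\Omega\|\le C\|Q_n-I\|$. The rotations $e^{s\Omega}$, $0\le s\le1$, preserve the Gaussian reference measure. Along this path, the derivative of the joint density has constant $L_1$ norm

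$$\mathbb E\Big|\sum_{j\ne l}\Omega_{jl}\,x_l'\nabla\log f_j(x_j)\Big|=O(\|\Omega\|\sqrt{\mu_n})=o(1).$$

Here we used that, given $U$, the vector $x_l$ is independent of $x_j$ and has second moment matrix at most $2I_r$. The null and alternative laws of $(M,PZ)$ are therefore within $O(D^{-2})+o(1)$ in total variation. Let $D\to\infty$. □

## Appendix B: The likelihood ratio of a projected shock

The next lemma compares a rank $r$ projection with $n$ independent noisy observations $\sqrt\rho\,\xi_i+\sqrt{1-\rho}\,g_i$. For the latter, the second moment of the likelihood ratio is exactly $(1+\chi(\rho))^n$, with $\chi$ as defined in the lemma.

**Lemma 2.** *Let $\rho\to0$, $r\ge\sqrt n$ and $1\le\Lambda_n=o(r)$. Let $\xi\in\mathbb R^n$ have i.i.d. entries whose density may depend on $n$ but is uniformly bounded. Put $\gamma_j=\mathbb Eh_j(\xi_1)$ and $\chi(t)=\sum_{j\ge1}t^j\gamma_j^2$. Suppose that for every fixed $c>0$,*

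$$n\chi(c\rho)=O(\Lambda_n),\qquad\mathbb E\big[\xi_1^2e^{c\rho\xi_1^2}\big]=O(1).\tag{11}$$

*Fix $D>0$. Let $L(U,\cdot)$ be the density, relative to $\mathcal N(0,I_r)$, of the measure $\Pr\big(U'\xi\in\cdot\,,\ \big||\xi|^2-n\big|\le D\sqrt n\mid U\big)$. Then*

$$\log\mathbb E_*L^2\le n\chi(\rho)+o(\Lambda_n).$$

*Proof. Step 1: an exact formula.* Let $f$ be the density of the restricted law of $\xi$ relative to $\mathcal N(0,I_n)$. Then $L=\mathbb E[f(g)\mid U,U'g]$ for a standard normal $g$. So $\mathbb E_*L^2=\mathbb Ef(g)f(\tilde g)$, where $g$ and $\tilde g$ share their projection on the columns of $U$ and are otherwise independent.

The law of this pair is rotation invariant. Its Gram matrix is $\chi_r^2\mathbf 1\mathbf 1'$ plus an independent Wishart matrix with $n-r$ degrees of freedom. Its density $\mathcal K$ relative to two independent normal vectors is therefore the ratio of the Gram matrix densities.

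Let $\Gamma$ be the Gram matrix divided by $n$, and put $\sigma=1/\mathbf 1'\Gamma^{-1}\mathbf 1$. The $2\times2$ Wishart density with $n$ degrees of freedom is proportional to $(\det S)^{(n-3)/2}e^{-\operatorname{tr}S/2}$. Hence

$$\mathcal K(\Gamma)\propto(\det\Gamma)^{-r/2}\int_0^{n\sigma}x^{r/2-1}e^{x/2}\Big(1-\frac x{n\sigma}\Big)^{(n-r-3)/2}dx\ \propto\ \Big(\frac\sigma{\det\Gamma}\Big)^{r/2}\mathbb Ee^{\sigma V},\tag{12}$$

where $V$ has density proportional to $v^{r/2-1}(1-2v/n)^{(n-r-3)/2}$ on $(0,n/2)$. With $\Gamma$ computed from $\xi$ and an independent copy $\tilde\xi$,

$$\mathbb E_*L^2=\mathbb E\big[\mathcal K(\Gamma);\ |\Gamma_{11}-1|,\,|\Gamma_{22}-1|\le D/\sqrt n\big].\tag{13}$$

*Step 2: comparison with Mehler's kernel.* Let

$$\psi(x,y)=\sum_{j\ge0}\rho^jh_j(x)h_j(y)=(1-\rho^2)^{-1/2}\exp\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)} .$$

The product $\mathcal M(\Gamma)=\prod_i\psi(\xi_i,\tilde\xi_i)$ is the density of $n$ normal pairs with correlation $\rho$, relative to the same reference measure as $\mathcal K$. Its logarithm is affine in $\Gamma$.

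For small $\tau>0$ consider the box

$$\mathcal B=\{|\Gamma_{12}|\le1-\tau,\ |\Gamma_{11}-1|\le\tau/4,\ |\Gamma_{22}-1|\le\tau/4\}.$$

On $\mathcal B$ the matrix $\Gamma$ is uniformly positive definite and $\sigma\le\mathbf 1'\Gamma\mathbf 1/4\le1-\tau/4$.

After tilting by $e^{\sigma V}$, the density of $V$ is proportional to $v^{r/2-1}e^{-F(v)}$. Here $F'(v)=(n-r-3)/(n-2v)-\sigma$ is increasing, and is at least $\tau/8$ for large $n$. Under the tilt, integration by parts gives

$$\mathbb E[VF'(V)]=r/2,\qquad\operatorname{Cov}(V,VF'(V))=\mathbb EV .$$

Since $vF'(v)-\tau v/8$ is non-negative and increasing, the tilted mean and variance of $V$ are $O(r)$. These are the first two derivatives of $\log\mathbb Ee^{\sigma V}$ in $\sigma$. By (12), the Hessian of $\log\mathcal K$ is $O(r)$ on $\mathcal B$.

Let $\bar\Gamma$ have unit diagonal and off-diagonal entry $\rho$, and put $z=\sqrt n(\Gamma-\bar\Gamma)\in\mathbb R^3$. Taylor's theorem gives

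$$\log(\mathcal K/\mathcal M)=a_n+b_n'z+O(\rho|z|^2)\quad\text{on }\mathcal B .\tag{14}$$

Because $\rho\to0$, the vector $z$ has the same non-degenerate normal limit under the laws with densities $\mathcal K$ and $\mathcal M$. Thus, on any fixed ball, the average of $e^{a_n+b_n'z}$ under the second law tends to one. Each ball therefore contains a point, depending on $n$, at which $a_n+b_n'z\to0$. Taking four small balls around the vertices of a simplex shows that $a_n\to0$ and $b_n\to0$.

*Step 3: nearly collinear pairs.* For large $n$, the points in (13) outside $\mathcal B$ have $\det\Gamma\le3\tau$. Note that $\mathcal K(\bar\Gamma)=e^{a_n}(1-\rho^2)^{-n/2}$, $\sigma\le2$ and $V\le n/2$. So (12) gives $\mathcal K(\Gamma)\le C^n(\det\Gamma)^{-r/2}$.

Given $\xi$, the restrictions in (13) and $\det\Gamma\le u$ confine $\tilde\xi$ to a cylinder of length $2\sqrt{2n}$ and radius $\sqrt{2nu}$. As the density is bounded, this has probability at most $C^nu^{(n-1)/2}$. Summing over dyadic $u$, these points contribute at most $C^n\tau^{(n-1-r)/2}$, with $C$ independent of $\tau$. We fix $\tau$ so small that this is $o(1)$.

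*Step 4: the main part.* We have $\mathbb E\psi(\xi_1,\tilde\xi_1)=1+\chi(\rho)$. Let $\mathbb E^\circ$ denote expectation after tilting each pair by $\psi$, so that the pairs remain i.i.d. Put $Y=z_{12}=n^{-1/2}\sum_i(\xi_i\tilde\xi_i-\rho)$. The other two coordinates of $z$ are bounded by $D$. By (14), the contribution of $\mathcal B$ to (13) is at most

$$e^{n\chi(\rho)}\,\mathbb E^\circ\big[\exp\{o(1)(1+|Y|)+C\rho Y^2\};\ |Y|\le2\sqrt n\big].\tag{15}$$

The Hermite recurrence, with $\gamma_0=1$, gives

$$(1+\chi(\rho))\,\mathbb E^\circ\xi_1\tilde\xi_1=\sum_{j\ge0}\rho^j\big(\sqrt{j+1}\,\gamma_{j+1}+\sqrt j\,\gamma_{j-1}\big)^2=\rho+O\Big(\sqrt{\chi(\rho)}+\frac{\chi(2\rho)}\rho\Big).$$

Hence $\bar Y=\mathbb E^\circ Y=O(\sqrt{\Lambda_n}+\Lambda_n\sqrt n/r)$. It follows that $\bar Y=O(\Lambda_n)$, $\bar Y=o(\sqrt n)$ and $\rho\bar Y^2=o(\Lambda_n)$.

Let $Y_0=Y-\bar Y$. Since $\psi(x,y)\le2e^{\rho(x^2+y^2)}$ for large $n$, condition (11) bounds $\mathbb E^\circ[(1+\xi_1^2\tilde\xi_1^2)e^{c\rho|\xi_1\tilde\xi_1|}]$ for each fixed $c$. A second-order expansion of the moment generating function then gives

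$$\mathbb E^\circ e^{tY_0}\le e^{C_ct^2}\qquad\text{for }|t|\le c\rho\sqrt n .$$

As $\rho\sqrt n\ge1$, this bounds $\mathbb E^\circ e^{|Y_0|}$. For any fixed $c$ and large $n$, Chernoff's bound with $t=c\rho u$ also gives

$$\Pr{}^\circ(|Y_0|>u)\le2e^{-c\rho u^2/2}\qquad\text{for }0\le u\le3\sqrt n .$$

Therefore $\exp\{o(1)|Y_0|+2C\rho Y_0^2\}\mathbf 1\{|Y_0|\le3\sqrt n\}$ is bounded in $L_2$. It tends to one in probability, so its mean tends to one. Thus (15) is at most $\exp\{n\chi(\rho)+o(\Lambda_n)\}$. □

**Lemma 3.** *Let $\epsilon_1$ be standardized, with vanishing cumulants of orders $3,\dots,m-1$ and $m$th cumulant $\kappa$.*

*(a) Suppose $\mathbb E|\epsilon_1|^{m+\delta}<\infty$ and $n\rho^m\to\mu\in[0,\infty)$. Let $R_n$ satisfy $n\Pr(|\epsilon_1|>R_n)\to0$ and $\rho R_n^2=o(\log n)$. If $\xi_1$ is $\epsilon_1$ conditioned on $|\epsilon_1|\le R_n$, then (11) holds with $\Lambda_n=1$, and $n\chi(\rho)\to\mu\kappa^2/m!$.*

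*(b) If $\xi_1=\epsilon_1$ is sub-Gaussian and $\rho\to0$, then (11) holds with $\Lambda_n=\max(1,n\rho^m)$.*

*Proof.* Mehler's formula gives $\sum_js^jh_j(x)^2\le2e^{sx^2}$ for $0\le s\le1/2$. For $t\le1/2$, take $s=\max\{t,1/(2+x^2)\}$ to obtain

$$\sum_{j>m}t^jh_j(x)^2\le2(t/s)^{m+\delta}e^{sx^2}\le C\big(t(2+x^2)\big)^{m+\delta}e^{tx^2}.$$

By Minkowski's inequality,

$$\sum_{j>m}t^j\gamma_j^2\le Ct^{m+\delta}\Big(\mathbb E\big[(2+\xi_1^2)^{(m+\delta)/2}e^{t\xi_1^2/2}\big]\Big)^2 .\tag{16}$$

In case (b), $\gamma_j=0$ for $1\le j<m$, and the expectations in (11) and (16) are bounded for $t=c\rho$ and large $n$. This proves (b).

In case (a), $\rho=O(n^{-1/m})$ and $e^{c\rho R_n^2}=n^{o(1)}$. So (16) at $t=c\rho$ is $O(n^{-1-\delta/m+o(1)})=o(1/n)$. Let $p_n=\Pr(|\epsilon_1|>R_n)=o(1/n)$. For $1\le j<m$, Hölder's inequality gives $|\gamma_j|\le Cp_n^{1-j/m}$, so

$$n\rho^j\gamma_j^2\le C(np_n^2)^{1-j/m}\to0 .$$

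Also $\gamma_m\to\kappa/\sqrt{m!}$. Finally, splitting at $|\xi_1|=\rho^{-1/2}$ bounds the expectation in (11) by $C+C\rho^{1/2}n^{o(1)}=O(1)$. □

*Proof of Proposition 1.* In case (i) we may replace $r$ by $\max(r,\lceil\sqrt n\rceil)$. Adding columns to $U$ cannot decrease total variation, and the hypotheses are preserved because $m\ge3$ and $\max_i\epsilon_i^2=o_P(\sqrt n)$. Put $\theta=0$ in this case. In case (ii), $r\ge\sqrt n$ eventually and $\rho\max_i\epsilon_i^2=o_P(1)$.

In both cases a sequence $R_n$ as in Lemma 3(a) exists. Let $L$ be the density in Lemma 2 for the truncated law. Lemmas 2 and 3 and Chebyshev's inequality give

$$\limsup\mathbb E_*L^2\le e^{\theta^2},\qquad\limsup\mathbb E_*|L_n-L|\le C/D^2 .\tag{17}$$

In case (i) it follows that $\limsup\mathbb E_*(L-1)^2\le2C/D^2$. Letting $D\to\infty$ proves (i).

For (ii) we first find the limit of $G(P\epsilon)$. In (6), take $v$ to be the normalized projection of an independent standard normal vector $g$ on $\epsilon^\perp$. Then

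$$\sqrt nP\epsilon/|P\epsilon|=c_1\epsilon+c_2g,\qquad c_1=\sqrt\beta+O_P(n^{-1/2}),\quad c_2=\sqrt{1-\beta}+O_P(n^{-1/2}).$$

Put $c_3=1-c_1^2-c_2^2=O_P(n^{-1/2})$. By (5),

$$\sqrt{m!}\,G(P\epsilon)=\sum_{j+l+u=m}\frac{m!}{j!\,l!\,u!}\,c_1^jc_2^l\,H_u(0;c_3)\;n^{-1/2}\sum_iH_j(\epsilon_i)H_l(g_i).$$

The term $j=m$ converges to $\sqrt\mu\,\kappa$, and the term $l=m$ converges to $\mathcal N(0,m!)$. The term $u=m$ is $O_P(n^{1/2-m/4})$. Every other term is a normalized sum of centred square-integrable variables times an $o_P(1)$ coefficient. So $G(P\epsilon)\rightsquigarrow\mathcal N(\theta,1)$. The same argument gives the limit $\mathcal N(0,1)$ under $\Pr_*$.

Let $F_c=\min\{c,e^{\theta G(Ux)-\theta^2/2}\}$. By (17),

$$\mathbb E_*(L-F_c)^2\le e^{\theta^2}-2\,\mathbb E_*[L_nF_c]+\mathbb E_*F_c^2+2cC/D^2+o(1).$$

Let $n\to\infty$, then $D\to\infty$, then $c\to\infty$. By the two normal limits, both expectations on the right tend to $e^{\theta^2}$, so the bound tends to zero. Together with (17), this shows that $L_n-e^{\theta G(Ux)-\theta^2/2}\to0$ in probability under $\Pr_*$. Since $G(Ux)$ is tight, taking logarithms proves (ii). □
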